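# Pathwise Policy Gradient in POMDPs with a Precise Scalar Sensor: the Critical Dimension is Three

Claude

*Autonomous unpublished manuscript*

**Abstract**

The common-indices method of Coquelin, Deguest and Munos estimates a policy gradient by differentiating the return along a sample path. We determine how the variance that remains with infinitely many particles depends on the observation noise $\sigma$. The state lies in a compact manifold of dimension $d$, the horizon $n\ge3$ is fixed, and the model and policy are smooth, with a fixed positive transition density. The observation is a generic smooth scalar function of the state plus Gaussian noise. We prove that the variance is $O(\kappa^{n-2})$, where $\kappa$ equals $\sigma^{-1}\sqrt{\log(1/\sigma)}$, $\sigma^{-1}$, $\log(1/\sigma)$ and $1$ for $d=1$, $2$, $3$ and $d\ge4$. For $d\le3$ this order is attained, under non-degeneracy conditions, whenever the sensor has a local extremum that is not global. For every such sensor we construct a model in which no causal coupling of the perturbed trajectories has a better order as the step tends to zero. A likelihood-ratio estimator stays bounded in all these cases.

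## 1 Introduction

A Partially Observable Markov Decision Process (POMDP) consists of a **state process** $X_t$, an **observation process** $Y_t$ and an **action process** $A_t$. We study models of the form

$$X_{t+1}=F(X_t,A_t,U_t),\qquad Y_t=\phi(X_t)+\sigma V_t,\qquad A_t=\pi_{t,\theta}(b_t(f)). \tag{1}$$

The $U_t$ are i.i.d., the $V_t$ are standard Gaussian, and all these variables and $X_1$ are independent. We call the real function $\phi$ the **sensor**. The **belief state** $b_t$ is the law of $X_t$ given $Y_{1:t}$, and the policy reads it through the **belief feature** $b_t(f)=\int f\,db_t$. Writing $\omega$ for the random numbers, the return and the performance are

$$J_\omega(\theta)=\sum_{t=1}^n r_t(X_t),\qquad J(\theta)=\mathbb E[J_\omega(\theta)].$$

Coquelin et al. (2008) estimate the derivative $\partial J(\theta)$ by a Finite Difference (FD) along $\omega$, with $b_t$ computed by a Particle Filter (PF). One of their motivations is that likelihood-ratio estimators behave badly when noise is small. Their method removes the variance explosion caused by resampling. We ask whether its guarantee can be made uniform in the observation noise.

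There is reason to hope so. The derivatives of $F$, $\phi$, $f$, $\pi$ and $r$ do not involve $\sigma$. If the policy were given $f(X_t)$ in place of $b_t(f)$, the pathwise derivative $\partial J_\omega$ would be bounded by a constant.

We show that the answer depends on the dimension $d$ of the state. Define

$$\kappa=\kappa_d(\sigma)\overset{\text{def}}{=}\begin{cases}\sigma^{-1}\sqrt{\log(1/\sigma)}&d=1,\\ \sigma^{-1}&d=2,\\ \log(1/\sigma)&d=3,\\ 1&d\ge4.\end{cases}$$

For a compact state space, fixed non-degenerate state noise and a generic sensor, each additional time step costs at most a factor of order $\kappa$ in variance. So uniformity holds for $d\ge4$. For $d\le3$ it can fail at exactly this rate, and the cause is Bayes' rule itself.

Section 2 gives the assumptions and identifies the quantity under study. Section 3.1 states the upper and lower bounds. Section 3.2 shows that other choices of common random numbers do not help, and that for $d\le2$ the estimate can have the wrong sign on all but a vanishing fraction of paths. Section 4 treats a navigation problem. The proofs are in the appendices.

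## 2 The pathwise estimator

### 2.1 Assumptions

The state space $X$ is a compact connected Riemannian manifold without boundary, for example a torus, with normalized volume $dx$. Actions lie in $A=[-1,1]$, the parameter $\theta$ lies in an open interval, and $n\ge3$ and $0<\sigma\le1/2$.

**(H1)** The map $F$ is $C^1$ in $(x,a)$, with derivatives bounded uniformly in $(x,a,u)$. The initial density and the transition density $p(x,a,x')$ are smooth and positive. The functions $f:X\to\mathbb R^K$, $r_t$ and $(\theta,z)\mapsto\pi_{t,\theta}(z)$ are smooth, with bounded first derivatives. None of them depends on $\sigma$.

**(H2)** The sensor $\phi$ is smooth and does not depend on $\sigma$. Its critical points are non-degenerate and lie at distinct levels.

The sensors satisfying (H2) form an open dense set (Milnor, 1965). A **false minimum** is a local minimum of $\phi$ that is not global. Non-global local maxima are covered by changing the sign of the observation.

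The constants $c,C>0$ may depend on the model and on $n$, but never on $\sigma$ or on the FD step. We write $\asymp$ for equality up to such constants.

### 2.2 The limit of the common-indices method

The method simulates (1) at $\theta+h$ and $\theta-h$ with the same random numbers. The two PFs share their selection indices, and likelihood ratios correct for this. Coquelin et al. (2008, Proposition 2) show that, for small $h$, the corrected feature estimates converge almost surely to the exact features as the number $N$ of particles grows. The output is then consistent for

$$\partial_hJ_\omega\overset{\text{def}}{=}\frac{J_\omega(\theta+h)-J_\omega(\theta-h)}{2h}.$$

Their variance of order $N^{-1}M^{-1}$, for an average over $M$ paths, describes the particle error along given paths. The paths are also random. Since the output is bounded by $C/h$, its total variance tends to $\mathrm{Var}[\partial_hJ_\omega]/M$ as $N\to\infty$. As $h\to0$, this tends to $\mathrm{Var}[\partial J_\omega]/M$ (Appendix A).

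**All our results concern these exact-filter quantities.** They therefore apply to the limit of any consistent implementation, whatever its filter or resampling scheme.

For comparison, let $a_t(\theta,y_{1:t})$ be the action at time $t$ as a function of the observations. The likelihood-ratio principle (Glynn, 1990) gives the estimator

$$\widehat G\overset{\text{def}}{=}J_\omega(\theta)\sum_{t=1}^{n-1}\partial_a\log p(X_t,A_t,X_{t+1})\;\partial_\theta a_t(\theta,Y_{1:t}). \tag{2}$$

It requires the transition density. It differentiates the filter with the observations held fixed, whereas the pathwise method moves the observations with $\theta$.

## 3 Variance for small observation noise

Particle approximations of the filter derivative have been analyzed by Poyiadjis et al. (2011) and Del Moral et al. (2015). There, the data and the observation model are fixed, and the issue is growth in time. Pathwise estimators are known to fail for discontinuous payoffs (Glasserman, 2003) and for chaotic dynamics (Parmas et al., 2018).

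The closest work is that of Suh et al. (2022). They show that stiff or nearly discontinuous simulators cause high variance, and an apparent bias in finite samples. In their examples the stiffness belongs to the dynamics. Here all model functions are fixed and smooth, and we compute the stiffness that conditioning creates.

### 3.1 The order of the variance

**Proposition 1 (Upper bound).** *Under (H1) and (H2),*

$$\mathbb E\big[(\partial J_\omega)^2\big]\le C\,\kappa_d(\sigma)^{n-2}.$$

*Both $\partial J_\omega$ and $\widehat G$ are unbiased for $\partial J(\theta)$, and $|\widehat G|\le C$. In particular $|\partial J(\theta)|\le C$.*

The proof is in Appendix A. Bounding the derivative of the Gaussian likelihood directly would give a factor $\sigma^{-2}$ per step in every dimension.

The rates have the following origin. Let $x_*$ be a false minimum at level $y_*$. When the observation rises through $y_*$, the well around $x_*$ becomes a new explanation for it. Without noise, the weight of this explanation is of order $(y-y_*)^{d/2-1}$ above $y_*$ and zero below. These are the singularities found by Van Hove (1953) in the frequency distribution of a crystal. The belief thus has a jump for $d\le2$ and a square-root singularity for $d=3$. For $d\ge4$ its derivative is square integrable.

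The next result shows that these singularities compound over time. Write $\Gamma=\{\phi=y_*\}\setminus\{x_*\}$ for the rest of the level set.

**Proposition 2 (Matching lower bound).** *Assume (H1), (H2), $d\le3$ and $K=1$. Let $x_*$ be a false minimum, and suppose that:*

1. *the feature distinguishes the well: $f(x_*)>\max_\Gamma f$;*
2. *the derivatives $\partial_\theta\pi_{1,\theta}$ and $\partial_z\pi_{t,\theta}$, $2\le t<n$, do not vanish on $f(X)$;*
3. *there is an open set $O$ meeting $\Gamma$ such that $|\partial_a(\phi\circ F)|\ge c$ whenever $F(x,a,u)\in O$, and a non-empty open set $O'$ such that $|\partial_a(r_n\circ F)|\ge c$ whenever $F(x,a,u)\in O'$.*

*Then $\mathrm{Var}[\partial J_\omega]\asymp\kappa_d(\sigma)^{n-2}$ for all sufficiently small $\sigma$.*

The proof is in Appendix B. Condition 3 says that the action moves the sensor reading somewhere on $\Gamma$, and moves the final reward somewhere. The feedback gain $\partial_z\pi$ may be arbitrarily small.

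### 3.2 Other couplings, and the number of paths

One could try to lower the variance by sharing random numbers differently. A **causal coupling** is a pair of trajectories $(X_t^\pm,Y_t^\pm)$, run with exact filters at $\theta\pm h$ and adapted to a common filtration $(\mathcal G_t)$. We require only that, given $\mathcal G_{t-1}$, each trajectory makes its next transition and observation with the law that the model prescribes.

This covers every choice of simulator, smooth or not, and step-by-step maximal or optimal-transport couplings. Let $\mathcal V(h,\sigma)$ be the infimum, over causal couplings, of the variance of the FD quotient.

**Proposition 3 (All causal couplings).** *Let $d\le3$, and let $\phi$ satisfy (H2) and have a false minimum. There is a model satisfying (H1) such that, at $\theta=0$ and for all sufficiently small $\sigma$,*

$$\liminf_{h\to0}\mathcal V(h,\sigma)\ge c\,\kappa_d(\sigma)^{n-2}.$$

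*If $d\le2$, then also $\mathcal V(h,\sigma)\ge c/h$ whenever $C/\kappa_d(\sigma)\le h\le c$.*

So for $d\le2$, the $1/h$ explosion that common indices remove from the PF reappears in the exact filter when the sensor is precise enough.

A large variance might come from rare paths that contribute little to the mean. For $d\le2$, the rare paths can decide its sign.

**Proposition 4 (Wrong sign).** *Let $d\le2$, and let $\phi$ satisfy (H2) and have a false minimum. There is a model satisfying (H1) such that, for all sufficiently small $\sigma$,*

$$\partial J(0)\ge c\qquad\text{and}\qquad\mathbb P\big(\partial J_\omega(0)<0\big)\ge1-C\kappa_d(\sigma)^{-(n-2)}.$$

If $M=o(\kappa^{n-2})$ paths are drawn, then with probability tending to one they all point in the wrong direction. Both propositions are proved in Appendix C.

## 4 A navigation example

In terrain-aided navigation, a standard application of PFs (Gustafsson et al., 2002), a vehicle locates itself from the height of the ground. Take $X=(\mathbb R/2\pi\mathbb Z)^d$ and the terrain

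$$\phi_0(x)=\sin^2x_1+\tfrac12\cos x_1+\sum_{j=2}^d(1-\cos x_j).$$

Its critical points are non-degenerate. The origin is a false minimum, and it is the only critical point at level $1/2$. We obtain a sensor $\phi$ satisfying (H2) by adding small bumps, constant near the other critical points, which separate their levels and leave $\{\phi_0=1/2\}$ unchanged.

Let $X_{t+1}=X_t+A_te_1+U_t$, where $X_1$ is uniform and $U_t$ is wrapped Gaussian noise of fixed variance. Take $f(x)=r_n(x)=\cos x_1$, no other reward, and $\pi_\theta(z)=\tanh(\theta+\varepsilon z)$ with any $\varepsilon\ne0$.

On $\Gamma$ we have $\cos x_1\le-1/2$, so condition 1 holds. Condition 2 is clear. Condition 3 holds because $\partial\phi/\partial x_1$ and $\partial r_n/\partial x_1$ are non-zero at $(2\pi/3,0,\dots,0)\in\Gamma$. For $n=10$, Propositions 1 and 2 give the following orders as $\sigma\to0$.

| Variance | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
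|---|---|---|---|---|
| Pathwise | $\sigma^{-8}\log^4(1/\sigma)$ | $\sigma^{-8}$ | $\log^8(1/\sigma)$ | $O(1)$ |
| Likelihood ratio (2) | $O(1)$ | $O(1)$ | $O(1)$ | $O(1)$ |

The comparison is made at fixed state noise, and does not contradict the advantage of pathwise methods when the state noise is small. We have not treated vector sensors, the additional variance at finite $N$, or lower bounds for sensors whose local extrema are all global.

## A Proof of Proposition 1

Let $g(x,y)$ be the $\mathcal N(\phi(x),\sigma^2)$ density at $y$. Put $q(y)=\int g(x,y)\,dx$ and $L=\sqrt{\log(1/\sigma)}$. We use two elementary facts.

**(R1)** The image under $\phi$ of the volume on a compact set of regular points has a bounded density. If $O$ is a neighborhood of a regular point $x_0$, then $\int_Og\,dx\ge c$ for $y$ in a fixed neighborhood of $\phi(x_0)$. Both statements follow by taking $\phi$ as a local coordinate.

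**(R2)** Every level strictly between $\min\phi$ and $\max\phi$ contains a regular point. Indeed, it contains at most one critical point, and $X$ minus a point is connected.

Fix a constant $C_0$. Call a pair of functions $(\rho,\chi)$ *admissible* if $\rho\ge1/C_0$ and both have $C^1$ norm at most $C_0$. The posterior mean of $\chi$ under the prior $\rho$ is

$$m(y)=\frac{\int\chi\rho\,g\,dx}{\int\rho\,g\,dx}.$$

**Lemma 1.** *There is a function $\psi=\psi_\sigma$ such that $|m'|\le\psi$ for all admissible pairs, and $\int\psi^2q\,dy\le C\kappa$.*

*Proof.* **Integration by parts.** We use a regularized form of the integration by parts of Malliavin calculus (see e.g. Fournié et al., 2001). Put

$$\lambda=(|\nabla\phi|^2+\sigma)^{-1},\qquad\xi=\lambda\nabla\phi,\qquad v=1+|y-\phi(x)|/\sigma.$$

Since $\nabla_xg=-\partial_yg\,\nabla\phi$, we have $\partial_yg=\sigma\lambda\,\partial_yg-\xi\cdot\nabla_xg$. Writing $b$ for the posterior and integrating by parts,

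$$m'=b(\xi\cdot\nabla\chi)+b\big((\chi-m)S\big),\qquad S=\frac{\mathrm{div}(\rho\xi)}{\rho}+\sigma\lambda\,\partial_y\log g.$$

Here $|\xi|\le\lambda^{1/2}\le C\lambda$ and $|\mathrm{div}\,\xi|\le C\lambda$, so $|S|\le C\lambda v$.

Let $\langle\cdot\rangle$ denote the average under $g(x,y)dx/q(y)$. It dominates $b$ up to a constant. Let $x_*$ be a critical point whose level is nearest to $y$, and let $s(x)=\mathrm{dist}(x,x_*)$. Then $|\chi-m|\le C(s+\langle s\rangle)$, so we may take

$$\psi=C\big(\langle\lambda^{1/2}\rangle+\langle s\lambda v\rangle+T\big),\qquad T=\langle s\rangle\langle\lambda v\rangle. \tag{3}$$

Under the joint law $g\,dx\,dy$, the bracket is the conditional expectation given $y$. Under this law $v$ is independent of $x$, and its moments do not depend on $\sigma$. Moreover

$$\|\lambda\|_{L^{4/3}(dx)}\le C\kappa. \tag{4}$$

For $d\le2$ this follows from $\lambda\le1/\sigma$. For $d\ge3$ it follows from the local integrability of $|z|^{-8/3}$.

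**Localization.** Around each critical point choose a small Morse ball $\mathcal B=\{|z|<\ell_0\}$. In it, $\phi$ equals a constant plus $\sum\pm z_i^2$, and $|\nabla\phi|\asymp|z|$. If the point is not a global extremum, (R2) lets us choose $\mathcal B$ so that its closure misses a regular point of the same level.

Choose $\delta<\ell_0^2/2$ so that the critical values are more than $3\delta$ apart. By (R1) we may also require $\int_{X\setminus\mathcal B}g\,dx\ge c$ within $\delta$ of each critical value other than $\min\phi$ and $\max\phi$. We may assume $\sigma<\delta/2$, since otherwise $\psi\le C\langle v\rangle$.

Suppose that $y$ is at distance at least $\delta$ from all critical values. If $|\phi(x)-y|\le\delta/2$, then $\lambda\le C$. Otherwise $\lambda\le1/\sigma\le Cv$. Hence $\psi\le C\langle v^2\rangle$, and by Jensen's inequality these $y$ contribute $O(1)$ to $\int\psi^2q$.

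Now translate so that $\phi(x_*)=0$, and let $|y|\le\delta$. Distinguishing $|\phi|\le2\delta$ from $|\phi|>2\delta$, and using (R1), we get

$$\lambda\le Cv\ \text{ outside }\mathcal B,\qquad\int_{X\setminus\mathcal B}v^2g\,dx\le C. \tag{5}$$

Inside $\mathcal B$ we have $s\lambda^{1/2}\le C$. The first two terms of (3) are therefore at most $C\langle\lambda^{1/2}v^2\rangle$, and they contribute at most $C\int\lambda\,dx\le C\kappa$. It remains to bound $\int_{-\delta}^\delta T^2q\,dy$.

**Global extrema.** In this case $s^2\le C|\phi|\le C(|y|+\sigma)v$ on all of $X$. Also $(|y|+\sigma)\lambda\le Cv$. Outside $\mathcal B$ this is (5), and inside it follows from $|y|+\sigma\le|z|^2+\sigma v$. Thus

$$T^2\le\langle s^2\rangle\langle\lambda^2v^2\rangle\le C\langle v\rangle\langle\lambda v^3\rangle.$$

By Hölder's and Jensen's inequalities and (4), the contribution is at most $C\|v\|_4\|\lambda v^3\|_{4/3}\le C\kappa$.

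**Other critical points.** Here $q\ge c$. Put $\Omega(y)=\int\lambda vg\,dx$. Cover $\mathcal B$ by the ball of radius $\sqrt\sigma$ and the shells $\{\ell/2<|z|\le\ell\}$ with $\ell=2^j\sqrt\sigma\le C$, $j\ge1$. On a piece of outer radius $\ell$, we have $\lambda\le C\ell^{-2}$ and

$$\int_{\rm piece}vg\,dx\le C\ell^{d-2}\min(1,\ell^4/y^2).$$

For the ball, the bound $C\ell^{d-2}$ follows from $vg\le C/\sigma$. For a shell, it holds because the image of its volume has density at most $C\ell^{d-2}$, by scaling. If $|y|\ge2\ell^2$, then $vg\le C\sigma/y^2\le C\ell^2/y^2$ on the piece, which gives the other bound.

Let $\alpha=3/2,\,1,\,1/2,\,1/4$ for $d=1,2,3$ and $d\ge4$ respectively, so that $\ell^{d-4}\le C\ell^{-2\alpha}$. Summing the geometric series and using (5),

$$\Omega(y)\le C(|y|+\sigma)^{-\alpha}. \tag{6}$$

For $d\ge2$, we have $T^2q\le C\Omega^2$, whose integral is at most $C\kappa$.

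For $d=1$, we may assume by symmetry that $\phi=z^2$ in $\mathcal B$. The change of variable $z\mapsto z^2$ and (5) give $\int sg\,dx\le C$. Hence $T^2q\le C\Omega^2/q^3$.

If $y\ge-\sigma$, integrating over $\{|z^2-y|\le2\sigma\}$ gives $q\ge c(|y|+\sigma)^{-1/2}$. By (6), these $y$ contribute $O(\sigma^{-1/2})$.

If $y\le-\sigma$, put $q_*=\int_{\mathcal B}g\,dx$, so that $q\ge c(1+q_*)$. In $\mathcal B$ we have $\lambda vg\le2\partial_yg$, hence $\Omega\le C+2q_*'$. Splitting the integral at $\phi-y=3L\sigma$ gives $0\le q_*'\le3Lq_*/\sigma+C$. Therefore

$$\frac{\Omega^2}{q^3}\le C+\frac{CL}{\sigma}\,\frac{q_*'}{(1+q_*)^2}.$$

The integral of the right side over $[-\delta,-\sigma]$ is at most $CL/\sigma$. $\square$

*Proof of Proposition 1.* Let $\rho_t$ be the density of $X_t$ given $Y_{1:t-1}$. Then $\rho_{t+1}(x')=b_t(p(\cdot,A_t,x'))$ is a mixture of transition densities. For a suitable $C_0$, the pair $(\rho_t,\chi)$ is therefore admissible whenever $\chi$ is a component of $f$ or a function $p(\cdot,a,x')$.

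A dot denotes the derivative in $\theta$ at fixed $\omega$. For fixed $\chi$,

$$\partial_\theta\,b_t(\chi)=\mathrm{Cov}_{b_t}(\chi,\dot\rho_t/\rho_t)+m'(Y_t)\,\dot Y_t,\qquad|\dot Y_t|\le C|\dot X_t|. \tag{7}$$

Put $D_t=|\dot X_t|+\|\dot\rho_t\|_\infty$. Then $D_1=0$, and the chain rule gives

$$|\dot A_t|+D_{t+1}\le C+C(1+\psi(Y_t))D_t.$$

By induction, $|\dot A_t|+D_{t+1}\le C\prod_{j=2}^t(1+\psi(Y_j))$.

Let $\mathcal F_t$ be generated by $X_1$, $U_{1:t-1}$ and $V_{1:t}$. Given $\mathcal F_{t-1}$, the density of $Y_t$ is at most $Cq$. Lemma 1 and successive conditioning yield

$$\mathbb E\big[(|\dot A_t|+D_{t+1})^2\big]\le C\kappa^{t-1}. \tag{8}$$

Since $|\partial J_\omega|\le C\sum_{t\le n}D_t$, the moment bound follows.

We also have $|m'|=|\mathrm{Cov}_b(\chi,\phi)|/\sigma^2\le C/\sigma^2$. For fixed $\sigma$, the same recursion shows that $J_\omega$ is Lipschitz uniformly in $\omega$. Dominated convergence gives $\mathbb E[\partial J_\omega]=\partial J$ and $\mathrm{Var}[\partial_hJ_\omega]\to\mathrm{Var}[\partial J_\omega]$.

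When the observations are held fixed, the term $m'(Y_t)\dot Y_t$ is absent from (7). The recursion then gives $|\partial_\theta a_t|\le C$, so $|\widehat G|\le C$. The sum in (2) is the derivative of the log-density of $(X_{1:n},Y_{1:n})$. It is bounded, so we may differentiate under the integral, and $\mathbb E\widehat G=\partial J$. $\square$

## B Proof of Proposition 2

From now on $d\le3$, $\sigma$ is sufficiently small, and $x_*$ is a false minimum with $\phi(x_*)=0$. In a Morse chart, $\phi=|z|^2$. Define the well $W=\{|z|^2<3\delta\}$, with $\delta$ so small that its closure lies in the chart and $[-3\delta,3\delta]$ contains no other critical value. Put $q_W(y)=\int_Wg\,dx$.

By (R1) and (R2), if $\delta$ is small then $\int_{X\setminus W}g\,dx\asymp1$ for $|y|\le5\delta/2$. On this range, and uniformly over admissible priors, the posterior probability $w(y)$ of the well satisfies

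$$w\asymp\frac{q_W}{1+q_W},\qquad q\asymp1+q_W. \tag{9}$$

The image under $\phi$ of the volume on $W$ has density $\asymp u^{d/2-1}$ at $u\in(0,3\delta)$. Convolving with the Gaussian gives

$$q_W(y)\asymp(|y|+\sigma)^{d/2-1}\qquad(-\sigma\le y\le5\delta/2). \tag{10}$$

Since $\phi\ge0$ on $W$,

$$(\log q_W)'(y)\ge|y|/\sigma^2,\qquad q_W(y)\le q_W(0)\,e^{-y^2/2\sigma^2}\qquad(y\le0). \tag{11}$$

For $d\le2$, (10) provides a constant $c_1>0$ such that $q_W\ge c_1$ on $[-\sigma,5\delta/2]$.

**Lemma 2.** *Let $d\le2$ and fix $0<\beta<c_1/2$. The set $\{y\le0:\beta\le q_W(y)\le c_1/2\}$ is a subinterval of $[-\delta,-\sigma]$ of length at most $C_\beta/\kappa$.*

*Proof.* By (10) and (11), it is a subinterval of $[-\delta,-\sigma]$. On it, $(\log q_W)'\ge1/\sigma$, which settles $d=2$. For $d=1$, integrating over $W\cap\{\phi\le\sigma\}$ gives

$$q_W(y)\ge c\,\sigma^{-1/2}e^{-(|y|/\sigma+1)^2/2}.$$

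So $q_W\le c_1/2$ forces $|y|\ge\sigma L/2$, and then $(\log q_W)'\ge L/(2\sigma)$. $\square$

**Lemma 3.** *Suppose that $f(x_*)>\max_\Gamma f$ and that $\delta$ is small enough. The posterior mean $m$ of $f$ satisfies $\int_{-\delta}^\delta m'(y)^2dy\ge c\kappa$, uniformly over admissible priors.*

*Proof.* Write $m=m_0+wG$. Here $m_0$ is the posterior mean of $f$ given $X\setminus W$, and $m_0+G$ is its posterior mean given $W$.

Let $|y|\le\delta$. The posterior given $X\setminus W$ puts mass $1-o(1)$ on $\{|\phi|\le2\delta\}\setminus W$. As $\delta\to0$, this set shrinks to $\Gamma$ and $W$ shrinks to $x_*$. Hence $c\le G\le C$.

The images of $\rho\,dx$ and $f\rho\,dx$, restricted to $X\setminus W$, have densities bounded in $C^1$ on $(-2\delta,2\delta)$, because only regular points are involved. Other levels contribute exponentially little to their Gaussian convolutions and to the derivatives of these. Thus $|m_0'|\le C$, and it suffices to prove the bound for $wG$.

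Let $d\le2$. By (9), $wG\le C\beta$ at the left end of the interval of Lemma 2, and $wG\ge c$ at its right end, with constants independent of $\beta$. For a small fixed $\beta$, the function $wG$ thus increases by a constant over a length at most $C/\kappa$. The Cauchy–Schwarz inequality gives the result.

Let $d=3$. By (9) and (10), $wG\asymp\sqrt y$ on $[\sigma,\delta]$. For a large fixed $B$, it increases by at least $c\sqrt y$ over each interval $[y,By]\subset[\sigma,\delta]$. By Cauchy–Schwarz, each such interval contributes at least $c$. There are at least $c\log(1/\sigma)$ disjoint ones. $\square$

*Proof of Proposition 2.* By (R1), we may take $\delta$ so small that $\int_Og\,dx\ge c$ for $|y|\le\delta$. Let $m_t$ be the posterior mean of $f$ under the prior $\rho_t$, which is $\mathcal F_{t-1}$-measurable. Since $p\ge c$, Lemma 3 gives

$$\mathbb E\big[m_t'(Y_t)^2\,\mathbf 1\{X_t\in O\}\mid\mathcal F_{t-1}\big]\ge c\kappa.$$

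We have $\dot Y_t=\partial_a(\phi\circ F)\,\dot A_{t-1}+O(D_{t-1})$. Substituting in (7) and using conditions 2 and 3, we obtain for $2\le t<n$

$$\|\dot A_t\|_2\ge c\sqrt\kappa\,\|\dot A_{t-1}\|_2-C\big(1+\|D_t\|_2+\|\psi(Y_t)D_{t-1}\|_2\big).$$

By (8), Lemma 1 and $D_1=0$, the subtracted term is $O(\kappa^{(t-2)/2})$. Also $|\dot A_1|\ge c$, and $\kappa\to\infty$ as $\sigma\to0$. By induction, $\|\dot A_t\|_2\ge c\kappa^{(t-1)/2}$.

Finally,

$$\partial J_\omega=\partial_a(r_n\circ F)\,\dot A_{n-1}+O\Big(\sum_{t<n}D_t\Big).$$

Since $\mathbb P(X_n\in O'\mid\mathcal F_{n-1})\ge c$, the first term has $L^2$ norm at least $c\kappa^{(n-2)/2}$. The second has norm $O(\kappa^{(n-3)/2})$ by (8). The mean of $\partial J_\omega$ is bounded by Proposition 1, which also gives the upper bound. $\square$

## C Proofs of Propositions 3 and 4

The idea is that changing an action forces probability across a narrow region of feature values. Viewing pathwise derivatives as transport is standard (Jankowiak & Obermeyer, 2018). We bound the cost of this transport with a test function, which for $d=3$ is the logarithmic cutoff of potential theory.

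**The model.** We keep $W$ and $\delta$ from Appendix B. Let $\Psi_a$ be the flow of $\nabla\phi$. Let $X_1$ and the $U_t$ have law $dx$, and set

$$X_{t+1}=\Psi_{A_t}(U_t),\qquad A_1=\theta\in(-1,1).$$

The density $p_a$ of $\Psi_a(U_t)$ is smooth and positive, and $\partial_ap_a=-\mathrm{div}(p_a\nabla\phi)$. Put $H(a)=\int_{\phi>0}p_a\,dx$ and $R(a)=\int\phi\,p_a\,dx$. By the divergence theorem, for all $a\in A$,

$$H'(a)=\int_\Gamma p_a|\nabla\phi|\,dS\ge c,\qquad R'(a)=\int p_a|\nabla\phi|^2dx\ge c. \tag{12}$$

Let $f=1$ on $W$. Outside $W$, let $f$ be a smooth non-decreasing function of $\phi$, equal to $0$ where $\phi\le\delta$ and to $1$ where $\phi\ge2\delta$. Then $f$ is smooth.

Given $A_{t-1}=a$, the prior at time $t$ is $p_a$. The feature is then $Z_t=b_t(f)=m_a(Y_t)$, where $m_a$ is the posterior mean of $f$ under $p_a$. We write $\mathbb P_a$ and $\mathbb E_a$ for the law of one such step.

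The following estimates hold uniformly in $a$:

- For $y\ge5\delta/2$, we have $m_a\ge c$. Indeed, the states with $9\delta/4\le\phi\le5\delta/2$ have positive volume and $f=1$, and their likelihood exceeds that of every state with $\phi<2\delta$.
- For $|y|\le5\delta/2$, we have $m_a\ge w$. For $-\delta\le y\le\delta/2$, we have $m_a=w+O(e^{-c/\sigma^2})$, because outside $W$ the feature vanishes unless $\phi>\delta$.
- For $y\le-\delta$, we have $m_a=O(e^{-c/\sigma^2})$. To see this, compare the states with $f>0$, for which $\phi\ge0$, to those with $-\delta\le\phi\le-\delta/2$.

**The test function.** Let $d\le2$. By these estimates and (9), we can choose $c_0>0$ so that $m_a>4c_0$ for all $y\ge-\sigma$, and so that $w\le4c_0$ implies $q_W\le c_1/2$ for $|y|\le\delta$. Put $I=[c_0,4c_0]$. The set $\{y:m_a(y)\in I\}$ then lies in the interval of Lemma 2 for some fixed $\beta$. The density of $Y$ is bounded there by (9), so

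$$\mathbb P_a(Z\in I)\le C/\kappa. \tag{13}$$

Let $\zeta$ be a smooth non-decreasing function equal to $0$ below $2c_0$ and to $1$ above $3c_0$. It does not depend on $\sigma$.

Let $d=3$. Choose a smooth non-decreasing $\zeta$ equal to $0$ below $\sigma^{1/3}$ and to $1$ above $\sigma^{1/4}$, with $\zeta'(z)\le C/(z\log(1/\sigma))$ in between.

**Lemma 4.** *Uniformly in $a$, we have $\mathbb E_a[\zeta'(Z)^2]\le C/\kappa$. As $\sigma\to0$, uniformly in $a$ and in $k\in C^1(A)$,*

$$\frac{d}{da}\mathbb E_a[k(\zeta(Z))]=(k(1)-k(0))\,H'(a)+o(1)\|k\|_{C^1}. \tag{14}$$

*Proof.* For $d\le2$, the first claim follows from (13).

For $d=3$, the estimates above and (9)–(11) give $m_a\le C\sqrt\sigma$ for $y\le\sigma$, and $m_a\ge c\min(\sqrt y,1)$ for $y\ge\sigma$. The density of $Y$ is bounded near $0$. Hence $\mathbb P_a(\sigma^{1/3}\le Z\le z)\le Cz^2$ for $z\le2\sigma^{1/4}$. Each dyadic range of $Z$ thus contributes at most $C/\log^2(1/\sigma)$ to $\mathbb E_a[\zeta'(Z)^2]$, and there are $O(\log(1/\sigma))$ ranges.

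The derivative in (14) equals

$$\mathbb E_a\big[k'(\zeta(Z))\,\zeta'(Z)\,\partial_am_a(Y)\big]+\iint k(\zeta(m_a(y)))\,g(x,y)\,\partial_ap_a(x)\,dx\,dy.$$

Since $\partial_am_a$ is the posterior covariance of $f$ and $\partial_a\log p_a$, it is bounded. The first term is therefore $O(\kappa^{-1/2})\|k\|_{C^1}$.

For each fixed $\eta>0$ and all small $\sigma$, we have $\zeta(m_a(y))=\mathbf 1\{y>0\}$ whenever $|y|\ge\eta$. The second term thus differs from

$$k(1)\int_{\phi>0}\partial_ap_a\,dx+k(0)\int_{\phi<0}\partial_ap_a\,dx=(k(1)-k(0))H'(a)$$

by at most $C\|k\|_\infty\big(\mathrm{vol}\{|\phi|\le2\eta\}+o(1)\big)$. Letting $\eta\to0$ completes the proof. $\square$

*Proof of Proposition 3.* Take $A_t=Z_t/2$ for $t\ge2$, with $r_n=\phi$ and no other reward. Fix a small $\sigma$. Consider any coupling $(Z^+,Z^-)$ of the features that follow two actions $a^+$ and $a^-$. Put $\Delta=|Z^+-Z^-|$ and $e=|a^+-a^-|$. By (12) and (14),

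$$\mathbb E|\zeta(Z^+)-\zeta(Z^-)|\ge c\,e. \tag{15}$$

Fix $\tau>0$, and put $u=\mathbb E[(\Delta\wedge\tau)^2]$. We use Taylor's formula when $\Delta\le\tau$, and $0\le\zeta\le1$ otherwise. This gives

$$|\zeta(Z^+)-\zeta(Z^-)|\le\zeta'(Z^-)(\Delta\wedge\tau)+B\,(\Delta\wedge\tau)^2,\qquad B=\|\zeta''\|_\infty+\tau^{-2}.$$

By (15), Cauchy–Schwarz and Lemma 4, we get $ce\le C\sqrt{u/\kappa}+Bu$. Hence either $u\ge c'\kappa e^2$ or $u\ge ce/(2B)$, where $c'$ depends on neither $\tau$ nor $\sigma$. In both cases,

$$\mathbb E[(\Delta\wedge\tau)^2]\ge c'\kappa\,(e\wedge\tau')^2,\qquad\tau'=\frac{c}{2Bc'\kappa}. \tag{16}$$

Now take any causal coupling, and put $e_t=|A_t^+-A_t^-|$, so that $e_1=2h$. Apply (16) conditionally on $\mathcal G_{t-1}$ for $t=n-1,\dots,2$, choosing each threshold from the preceding one. We obtain

$$\mathbb E[e_{n-1}^2]\ge c\,\kappa^{n-2}(2h\wedge\tau_1)^2,$$

where $\tau_1>0$ depends on $\sigma$, but not on $h$ or on the coupling. Conditioning on $\mathcal G_{n-1}$ and using (12),

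$$\mathbb E\big[(\phi(X_n^+)-\phi(X_n^-))^2\big]\ge\mathbb E\big[(R(A_{n-1}^+)-R(A_{n-1}^-))^2\big]\ge c\,\mathbb E[e_{n-1}^2]. \tag{17}$$

For $2h\le\tau_1$, the second moment of the FD quotient is thus at least $c\kappa^{n-2}$. Its mean is bounded by Proposition 1. This proves the first claim.

Let $d\le2$. If neither $Z^+$ nor $Z^-$ lies in $I$, then $\zeta(Z^+)\ne\zeta(Z^-)$ implies $\Delta\ge3c_0$. By (13) and (15),

$$\mathbb P(\Delta\ge3c_0)\ge ce-C/\kappa.$$

When $h\kappa$ exceeds a large enough constant, this gives $\mathbb P(e_2\ge3c_0/2)\ge ch$. For small $\sigma$, it also gives $\mathbb P(e_t\ge3c_0/2\mid\mathcal G_{t-1})\ge c$ on the event $\{e_{t-1}\ge3c_0/2\}$. Hence $\mathbb E[e_{n-1}^2]\ge ch$. By (17), the variance is at least $c/h-C$, which proves the second claim for small $h$. $\square$

*Proof of Proposition 4.* Take $A_t=\zeta(Z_t)$ for $t\ge2$. This policy does not depend on $\sigma$, because $d\le2$. Let $r_n=\phi$ and $r_2=-\varepsilon\phi$, with no other reward. Writing $Pk(a)=\mathbb E_a[k(\zeta(Z))]$, we have

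$$J(\theta)=P^{n-2}R(\theta)-\varepsilon R(\theta).$$

By (12), (14) and induction on $j\le n-2$, the function $P^jR$ is bounded in $C^1$ and satisfies $(P^jR)'\ge c$ for small $\sigma$. A small fixed $\varepsilon>0$ therefore gives $\partial J(0)\ge c$.

Along a sample path, $Z_t$ depends on $\theta$ only through $A_{t-1}$, and $\dot A_t=\zeta'(Z_t)\dot Z_t$. So $\dot A_{n-1}=0$ unless $Z_t\in I$ for every $t=2,\dots,n-1$. By (13), that event has probability at most $(C/\kappa)^{n-2}$. Outside it,

$$\partial J_\omega=-\varepsilon|\nabla\phi(X_2)|^2,$$

which is almost surely negative. $\square$
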